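# Shifted Quotients for Frequency Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman and Ostrovsky (2010) proved that for $k>2$ the frequency moment $F_k$ of a stream of $m$ elements from $[n]$ can be $(1\pm\epsilon)$-approximated in $O(k^2\epsilon^{-2-4/k}n^{1-2/k}g_t(n)\log(m)\log(nm))$ bits, where $g_t$ is any fixed iterate of the logarithm. We give a short, self-contained proof that dispenses with the factor $g_t(n)$ and uses only pairwise independent hashing. Both strengthenings are known from the precision sampling of Andoni, Krauthgamer and Onak; the contribution here is the proof. We estimate $F_k$ from a single order statistic of the numbers $f_i/(j+u_i)^{1/k}$, where $f_i$ is a frequency, $u_i$ is a random shift and $j=0,1,2,\ldots$. This statistic is concentrated by Chebyshev's inequality. It is also Lipschitz, so one Count-Sketch suffices to compute it.

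# 1 Introduction

We work in the streaming model of Alon, Matias and Szegedy [1].

**Definition 1.1.** *Given integers $n,m\ge2$, a* stream *is a list of $m$ elements of $[n]$, read once in order. The* frequency *$f_i$ is the number of times that $i$ occurs in it.*

**Definition 1.2.** *The $k$-th* frequency moment *of the stream is $F_k=\sum_{i\in[n]}f_i^k$.*

Throughout, $k>2$ and $0<\epsilon<1$. The results relevant to this range are the following.

- **[Lower bounds:]** Space $\Omega(n^{1-2/k})$ is necessary [4, 10].

- **[Subsampling:]** Indyk and Woodruff [16] matched this up to polylogarithmic factors, which were reduced in [6]. Braverman and Ostrovsky [8, Theorem 5.5] reached the bound in the abstract by a recursion over nested substreams, using 4-wise independence.

- **[Random scaling:]** Andoni, Krauthgamer and Onak [3] multiply each frequency by a random number and apply Count-Sketch [11]. They obtain the same bound without $g_t(n)$, using pairwise independence. Andoni [2] simplified this approach for constant-factor approximation by scaling with exponential variables and taking a maximum.

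- **[Sharper bounds:]** Longer arguments improve the dependence on $\epsilon$ [14, 19], or remove the logarithms when $k>3$ and $\epsilon$ is constant [7].

**Main Technical Challenge:** Count-Sketch returns the scaled frequencies with additive errors, and these must be turned into a $(1\pm\epsilon)$-estimate of a sum of $k$-th powers.

In [3] this is done through the Precision Sampling Lemma. Each multiplier comes from a maximum of many random variables. The estimator is analyzed by resampling those variables and is then derandomized by conditional expectation. The application to $F_k$ also needs a fractional moment of the maximum, an auxiliary $F_2$ sketch to fix the scale, and a case analysis to pass the errors through the $k$-th power.

The maximum used in [2] avoids these steps, but it is not concentrated, and repeating it to reach accuracy $\epsilon$ costs $\epsilon^{-4}$. Woodruff, Xie and Zhou [19] avoid that cost with geometric means and a telescoping sum over $\Theta(\log(1/\epsilon))$ levels of coupled sketches.

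**Our Results:** We give a statistic that tolerates errors as easily as a maximum and is already concentrated. It yields an algorithm that uses

$$O\left(\kappa\, k^2\epsilon^{-2-4/k}\,n^{1-2/k}\log(m)\log(nm)\right)$$

bits, where $\kappa=k/(k-2)$ and the implied constant is absolute. The algorithm keeps one sketch and needs no preliminary estimate of the scale. A one-paragraph variance computation (Lemma 2.2) and a two-sentence observation (Fact 3.1) replace the machinery described above. The Count-Sketch guarantee is also proved here, so no streaming result is taken on trust.

This bound contains Theorem 5.5 of [8] for every $k>2$. Indeed, $\kappa\le3$ when $k\ge3$, and for each $k>2$ and each $t$ we have $\kappa\le g_t(n)$ once $n$ is large. The earlier proofs deteriorate as $k\to2$ too, although their notation hides it: $\kappa$ enters the recursion depth in [8] and the fractional moment in [3].

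**Informal Ideas:** Give each element a uniform number $u_i\in(0,1]$ and consider the priorities $f_i^k/u_i$. If no element is heavy, about $\lambda$ priorities exceed $F_k/\lambda$, so the $s$-th largest is close to $F_k/s$. Heavy elements spoil this, because each is counted only once. We therefore let element $i$ submit the whole sequence

$$\frac{f_i^k}{u_i},\quad \frac{f_i^k}{1+u_i},\quad \frac{f_i^k}{2+u_i},\quad\ldots$$

The number of its terms above $F_k/\lambda$ is now a randomized rounding of $\lambda f_i^k/F_k$, however large $f_i$ is. The new terms need not be sketched. Each is a known fraction of the first, so it is recovered with a smaller error than the first.

The ingredients have precedents. Scaling before Count-Sketch is the idea of [3]. Scaling by a single uniform variable comes from priority sampling [13] and was combined with Count-Sketch in [17, 12]. Locating an order statistic by Chebyshev's inequality at two thresholds is the argument of [5] for distinct elements; see [18] for weighted samples. Sequences of quotients are the divisor methods of apportionment, where random divisors appear in [15] and random shifts with the rounding property above appear in [9]. What we add is the use of the $s$-th shifted quotient to decode the sketch, which we have not seen elsewhere.

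## 1.1 Roadmap

Section 2 analyzes the statistic on exact frequencies, and Section 3 allows errors. Section 4 gives the algorithm and proves it correct. Section 5 counts the memory and states the final theorem.

# 2 Shifted Quotients

Until Section 5, assume that $n$ is a power of two. Let $u_1,\ldots,u_n$ be pairwise independent and uniform on $\{1/n,2/n,\ldots,1\}$, and let $s\ge2$ be an integer.

**Definition 2.1.** *The* quotients *of a vector $x\in\mathbb R^n$ are the numbers*

$$\frac{|x_i|}{(j+u_i)^{1/k}},\qquad i\in[n],\quad j=0,1,2,\ldots$$

*Let $Q(x)$ be the $s$-th largest of them, counted with multiplicity.*

The quotients are non-increasing in $j$, so only $j<s$ is needed to compute $Q(x)$.

**Lemma 2.2.** *For $0<\gamma<1$,*

$$P\left(|sQ(f)^k-F_k|>\gamma F_k\right)\le\frac{4}{\gamma^2s}.$$

*Proof.* For $\lambda\ge1$, let $N_\lambda$ be the number of quotients of $f$ that are at least $(F_k/\lambda)^{1/k}$. Put $a_i=\lambda f_i^k/F_k$, so that $\sum_i a_i=\lambda$. Element $i$ contributes the number of $j\ge0$ with $j+u_i\le a_i$, which is

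$$\lfloor a_i\rfloor+\mathbf 1\big[u_i\le a_i-\lfloor a_i\rfloor\big].$$

This has mean in $[a_i-1/n,\,a_i]$ and variance at most $a_i$. Hence $|E(N_\lambda)-\lambda|\le1$, and $Var(N_\lambda)\le\lambda$ by pairwise independence. Therefore

$$P(|N_\lambda-\lambda|\ge\gamma\lambda)\le\frac{\lambda+1}{\gamma^2\lambda^2}\le\frac{2}{\gamma^2\lambda}.$$

Apply this at $\lambda=s/(1+\gamma)$ and $\lambda=s/(1-\gamma)$. Except with probability $4/(\gamma^2s)$,

$$N_{s/(1+\gamma)}<s<N_{s/(1-\gamma)}.$$

The first inequality gives $Q(f)^k<(1+\gamma)F_k/s$, and the second gives $Q(f)^k\ge(1-\gamma)F_k/s$. □

# 3 An Extension: Approximate Frequencies

The next fact is deterministic, so it applies even to errors that depend on the shifts.

**Fact 3.1.** *For all $x,y\in\mathbb R^n$, we have $|Q(x)-Q(y)|\le\max_i u_i^{-1/k}|x_i-y_i|$.*

*Proof.* Since $j+u_i\ge u_i$, corresponding quotients of $x$ and $y$ differ by at most the right-hand side. If each number in a list moves by at most $\Delta$, then so does the $s$-th largest. □

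It thus suffices to know all the numbers $u_i^{-1/k}f_i$ up to a common additive error. Count-Sketch provides this, and we recall its standard analysis.

Let $w$ be a power of two, and let $d$ be the least odd integer with $2^d\ge10n$. For each row $r\in[d]$, choose hash functions $h_r:[n]\to[w]$ and $\sigma_r:[n]\to\{-1,1\}$. Each has uniform, pairwise independent values, and the $2d$ functions are chosen independently. The *Count-Sketch of width $w$* of a vector $z$ consists of the counters $C_r[b]$ below, and it returns the estimates $\hat z_i$:

$$C_r[b]=\sum_{i:\,h_r(i)=b}\sigma_r(i)z_i,\qquad \hat z_i=\operatorname*{median}_{r\in[d]}\ \sigma_r(i)\,C_r[h_r(i)].$$

**Lemma 3.2.** *(from [11]) For fixed $z\in\mathbb R^n$, with probability at least $0.9$ we have $\|\hat z-z\|_\infty^2\le16\|z\|_2^2/w$.*

*Proof.* Up to sign, the error of row $r$ at coordinate $i$ is $\sum_{l\ne i}\sigma_r(l)z_l\mathbf 1[h_r(l)=h_r(i)]$. Its square has mean at most $\|z\|_2^2/w$, since the cross terms have mean zero. By Markov's inequality, the square exceeds $16\|z\|_2^2/w$ with probability at most $1/16$. The median errs this much only if more than half of the rows do, which has probability at most $2^d16^{-d/2}\le1/(10n)$. Take a union bound over $i$. □

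# 4 The Algorithm

Set $\gamma=\epsilon/8$ and $s=\lceil40/\gamma^2\rceil$. Let $w$ be the least power of two with

$$w\ge1280\,\kappa\,(k/\gamma)^2\,s^{2/k}\,n^{1-2/k}.$$

To keep the counters integral, round $u_i^{-1/k}$ by any fixed rule to an integer $c_i$ with $u_i^{-1/k}\le c_i\le2u_i^{-1/k}$. The ceiling is one choice.

---

**Algorithm 4.1.** *Shifted Quotients*

1. Choose the shifts $u_i$ and, independently, the hash functions of a Count-Sketch of width $w$.
2. Maintain the sketch of the vector $z_i=c_if_i$: when $i$ arrives, add $\sigma_r(i)c_i$ to $C_r[h_r(i)]$ for every $r$.
3. Output $sQ(\hat f)^k$, where $\hat f_i=\hat z_i/c_i$.

---

**Theorem 4.2.** *With probability at least $0.7$, the output of Algorithm 4.1 lies between $(1-2\gamma)F_k$ and $e^{2\gamma}F_k$.*

*Proof.* Since $x^{-2/k}$ is decreasing,

$$E(c_i^2)\le4E\big(u_i^{-2/k}\big)\le4\int_0^1x^{-2/k}\,dx=4\kappa.$$

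Each of the following events therefore has probability at least $0.9$:

- (a) $|sQ(f)^k-F_k|\le\gamma F_k$, by Lemma 2.2;
- (b) $\|z\|_2^2\le40\kappa F_2$, by Markov's inequality;
- (c) $\|\hat z-z\|_\infty^2\le16\|z\|_2^2/w$, by Lemma 3.2 conditioned on the shifts.

Suppose that all three hold. Hölder's inequality and (a) give

$$F_2\le n^{1-2/k}F_k^{2/k}\le2\,n^{1-2/k}s^{2/k}Q(f)^2.$$

Also $u_i^{-1/k}|\hat f_i-f_i|\le|\hat z_i-z_i|$. By Fact 3.1, (b), (c) and the choice of $w$,

$$|Q(\hat f)-Q(f)|^2\le\|\hat z-z\|_\infty^2\le\frac{640\,\kappa F_2}{w}\le\Big(\frac\gamma k\Big)^2Q(f)^2.$$

Thus $Q(\hat f)^k/Q(f)^k$ lies between $(1-\gamma/k)^k\ge1-\gamma$ and $(1+\gamma/k)^k\le e^\gamma$. Together with (a), this proves the theorem. □

# 5 The Space Bound for Large Frequency Moments

**Theorem 5.1.** *Let $k>2$, $0<\epsilon<1$ and $\kappa=k/(k-2)$. There is a one-pass algorithm that returns a $(1\pm\epsilon)$-approximation of $F_k$ with error probability at most $0.325<1/3$. It uses only pairwise independent hash functions and*

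$$O\left(\kappa\, k^2\epsilon^{-2-4/k}\,n^{1-2/k}\log(m)\log(nm)\right)$$

*bits of memory.*

*Proof.* We first show that Algorithm 4.1 can be run in $O(wd\log(nm))$ bits. Its $wd$ counters are integers of absolute value at most $2nm$. The shifts and each of the $2d$ hash functions are given by truncated random affine maps over a field of characteristic two. Each map takes $O(\log(nw))$ bits.

For step 3, enumerate the quotients with $i\in[n]$ and $j<s$, recomputing $\hat f_i$ from the sketch and retaining the $s$ largest. Evaluate each quotient to relative error $\gamma/k$, and the final power to relative error $\gamma$. An order statistic inherits the relative error of its arguments. So the ratio of the output to $F_k$ in Theorem 4.2 now lies in $[1-4\gamma,e^{4\gamma}]\subseteq[1-\epsilon,1+\epsilon]$. The retained numbers occupy $O(s\log(nmk/\epsilon))$ bits. This is $O(w\log(nm))$, because $\ln(k/\epsilon)\le2k\epsilon^{-1/k}$.

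We have $w=\Theta(\kappa k^2\epsilon^{-2-4/k}n^{1-2/k})$ and $d=O(\log n)$, so it remains to replace $\log n$ by $\log m$. Let $M$ be the least power of two with $M\ge20m^2$. If $n\le M$, round $n$ up to a power of two. If $n>M$, first map the elements into $[M]$ by a pairwise independent hash function, stored in $O(\log n)$ bits. This preserves $F_k$ unless two distinct stream elements collide, which has probability at most $\binom m2/M\le1/40$. In both cases $d=O(\log m)$, and the error probability is at most $0.3+1/40$. □

At the end of [8] it is noted, without a full proof, that for constant $\epsilon$ the dependence on $m$ can be made doubly logarithmic. This follows from Theorem 5.1 by the standard device of thinning the stream.

**Corollary 5.2.** *For constant $k>2$ and $\epsilon$, a $(1\pm\epsilon)$-approximation of $F_k$ can be computed with error probability at most $1/3$ in $O(n^{1-2/k}\log^2n+\log\log m)$ bits.*

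*Proof.* Put $L=(100kn/\epsilon)^2$. If $m\le L$, apply Theorem 5.1. Otherwise keep each stream position independently with probability $p$, where $p$ is the power of $1/2$ with $L\le pm<2L$. The new frequency vector $f'$ satisfies $E\|f'-pf\|_2^2\le pm$. By two applications of Markov's inequality, with probability at least $0.995$ the new stream has length at most $800L$ and

$$\|f'-pf\|_k\le\|f'-pf\|_2\le20\sqrt{pm}\le\frac{\epsilon}{5k}\cdot\frac{pm}{n}\le\frac{\epsilon}{5k}\|pf\|_k.$$

Theorem 5.1 uses only an upper bound on the length. Apply it to the new stream with accuracy $\epsilon/5$, aborting if the length exceeds $800L$, and divide the result by $p^k$. With probability at least $0.67$, the ratio of the answer to $F_k$ lies in $[1-2\epsilon/5,\,e^{2\epsilon/5}]$. Tossing a coin of bias $p$ and writing the answer in floating point take $O(\log\log m)$ additional bits. □
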